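# Rounding Under Average Latency Constraints: Spare Instances Versus Switching in Edge DNN Inference Serving

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online frameworks for edge inference compute fractional instance counts and then round them. Conserving total capacity in this step does not keep requests at the edge, because an average latency constraint distinguishes fast capacity from slow capacity. We ask how many spare fast instances an unbiased online rounding needs in order to lose no request, and how much switching it must then incur. We assume an oblivious input and that each model has a configuration that is both its fastest and its lightest. Spares are counted in expectation, outside the instance caps, and switching is the number of instance starts and stops. The answer depends on the number $n$ of dyadic latency scales, and not otherwise on the number of models. For arbitrary instance throughputs, $O(\epsilon^{-3}\log^7(2n))$ spares keep switching within a factor $1+\epsilon$ of its fractional value. For equal throughputs and any fixed budget of $r>1$ spares with $2r\notin\mathbb Z$, the optimal factor is $n^{1/\lfloor 2r\rfloor}$ up to a power of $\log(2n)$, for every latency profile. The guarantees do not cover accuracy loss.

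**Index Terms**—Edge intelligence, DNN inference serving, online rounding, average latency, switching cost

## 1 Introduction

An edge server that hosts many DNN models must repeatedly decide how many instances of each to run. EdgeAdaptor, proposed by Zhao *et al.* [1], solves a fractional problem, rounds the instance counts with a pairwise scheme called RARP, and relocates the requests. Its latency requirement is an *average* for each application, so requests sent to a fast model can compensate for requests sent to a slow one.

RARP is unbiased and conserves total capacity up to one instance. The proof of Theorem 3 in [1] infers that rounding sends no additional request to the cloud. This inference fails for general fractional solutions. Take an even number $J$ of models with unit throughput, half of them fast, each with fractional count $1/2$. RARP opens a uniformly random half of the models. An application with $J/4$ requests that needs the fast latency then loses $\Theta(\sqrt J)$ requests in expectation. Moreover, RARP launches $J/4$ instances per slot in expectation, even when the fractional solution never changes.

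A natural remedy is to keep a few fast instances in reserve. This raises our question: *how large must the reserve be if rounding is to be unbiased, lose no request, and switch little?*

We call the ratio of rounded to fractional switching the *stretch*. Let $n$ be the number of dyadic scales occupied by the differences between the models' latencies and the smallest latency. Under the assumptions of Section 3, our contributions are the following.

- For arbitrary throughputs, we achieve stretch $1+\epsilon$ with expected reserve $O(\epsilon^{-3}\log^7(2n))$ (Theorem 1). Neither bound grows with the number of models, applications, or slots.
- For equal throughputs and fixed expected reserve $r>1$ with $2r\notin\mathbb Z$, we show that the optimal stretch is $n^{1/\lfloor2r\rfloor}$ up to a polylogarithmic factor (Theorems 2–4). The exponent thus drops with every additional *half* instance. The lower bound holds for every latency profile and allows unlimited memory and computation.
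- We quantify the benefit of averaging. For $J$ equally spaced latencies and equal throughputs, constant stretch needs reserve $(\log\log J)^{\Theta(1)}$. With hard deadlines it needs $(\log J)^{\Theta(1)}$.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 gives the algorithms, which Section 5 analyzes. Section 6 draws consequences for inference serving, and Section 7 concludes.

## 2 Related Work

RARP is a weighted form of dependent rounding [2]. The stability of such roundings is studied as correlated sampling on the hypersimplex. For choosing $k$ of $J$ items, Chen *et al.* [3] obtained stretch $O(\log J)$, and Naor *et al.* [4] obtained $O(\log k)$. Cesari and Colomboni [6] proved a constant bound, building on Anari, Haqi and Ma [5]. These schemes are memoryless and preserve the total count, which does not suffice for latency feasibility. Pairwise rounding along a balanced tree ordered by latency gives reserve and stretch $O(\log J)$ for equal throughputs. This is the best guarantee for our problem that we can extract from earlier work.

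In dynamic discrepancy, Gupta *et al.* [7] maintain signs for vectors in $[-1,1]^d$ with discrepancy $O(\sqrt d)$ and $O(d\log T)$ amortized sign changes per update. We need the number of changes per update to be far below one, which we obtain against oblivious inputs. A lower bound similar in shape to ours is known for reassignments in dynamic load balancing [8].

We use several classical ideas. Lemma 1 is a finite form of Strassen's comparison theorem [9]. Rounding one binary digit at a time comes from discrepancy theory [10], and an unbiased version appears in [11]. Algorithm 1 uses partial rebuilding [12], and Algorithm 3 builds on systematic sampling [13]. The epochs in our lower bound follow the chronogram method [14].

## 3 System Model and Problem Formulation

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Models and Workloads

In [1], model $j$ has instance capacity $e_j$, and under configuration $k$ it has latency $d_{jk}$ and resource consumption $f_{jk}$. We assume that one configuration of each model, such as its lowest resolution, minimizes both quantities. Moving requests to this configuration preserves feasibility, so it alone determines which requests can stay at the edge.

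Let $d_j$ be the latency and $w_j=e_j/f_{jk}$ the *throughput* in this configuration. Scale so that $\max_jw_j=1$, sort so that $d_1\le\dots\le d_J$, and put $\lambda_j=d_j-d_1$.

A *workload* is a finite list of demands $A_i\geq 0$ with latency requirements $L_i$. Instance counts $y$ *serve* it if there are $x_{ij}\ge0$ with

$$\sum_jx_{ij}=A_i,\qquad\sum_jd_jx_{ij}\le L_iA_i,\qquad\sum_ix_{ij}\le w_jy_j.\tag{1}$$

A *reserve instance* has index $0$, latency $d_1$ and throughput $1$. If the fastest model has the largest throughput, it is simply another instance of that model. Reserve instances do not count against the instance caps of [1].

A *band* is a set $\{0\}$ or $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contains some $\lambda_j$. Let $n$ be the number of bands.

### 3.2 Problem Formulation

For a sequence $z(0),\dots,z(T)$, define

$$\operatorname{Mov}(z)=\sum_{t=1}^T\|z(t)-z(t-1)\|_1 .$$

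Let $\operatorname{Ham}(z)$ be the number of pairs $(t,j)$ with $z_j(t)\ne z_j(t-1)$.

A *rounding scheme* reads online a sequence $y(t)\in\mathbb R_{\ge0}^J$ with $y(0)=0$, fixed independently of the scheme's random choices. For each $t\ge0$ it outputs nonnegative integers $Y_0(t),\dots,Y_J(t)$. It has *reserve* $r$ and *stretch* $\rho$ if the following hold for every input and every $t$.

- **(P1) Marginals.** For $j\ge1$, $Y_j(t)\in\{\lfloor y_j(t)\rfloor,\lceil y_j(t)\rceil\}$ and $\mathbb EY_j(t)=y_j(t)$.
- **(P2) No lost requests.** With probability one, $Y(t)$ serves every workload that $y(t)$ serves.
- **(P3) Reserve.** $\mathbb EY_0(t)\le r$.
- **(P4) Switching.** $\mathbb E\operatorname{Mov}(Y)\le\rho\operatorname{Mov}(y)$, where changes of $Y_0$ are included.

Property (P1) implies $\rho\ge1$. We write $\rho^*(r)$ for the infimum of the stretches achievable with reserve $r$.

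### 3.3 Characterizing Latency Feasibility

For $\tau>0$, let $\phi_\tau(\lambda)=(1-\lambda/\tau)^+$.

**Lemma 1.** *$Y$ serves every workload that $y$ serves if and only if*

$$Y_0+\sum_{j\ge1}w_j(Y_j-y_j)\phi_\tau(\lambda_j)\ge0\quad\text{for all }\tau>0.\tag{2}$$

*Proof.* Subtract $d_1$ from all latencies and requirements. Let $\phi$ be convex, nonincreasing and nonnegative. If some counts $y$ serve a workload, Jensen's inequality gives

$$\sum_iA_i\phi(L_i)\le\sum_jw_jy_j\phi(\lambda_j).\tag{3}$$

Applying this to $Y$ and the workload $(A_j,L_j)=(w_jy_j,\lambda_j)$ proves necessity.

Conversely, suppose that $y$ serves a workload and $Y$ does not. Farkas' lemma gives $a_i\in\mathbb R$ and $b_i,c_j\ge0$ with

$$a_i-b_i\lambda_j\le c_j,\qquad\sum_iA_i(a_i-b_iL_i)>\sum_{j\ge0}c_jw_jY_j.$$

Put $\phi(\lambda)=\max\{0,\max_i(a_i-b_i\lambda)\}$. By (3),

$$\sum_{j\ge0}w_jY_j\phi(\lambda_j)<\sum_{j\ge1}w_jy_j\phi(\lambda_j).$$

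On $[0,\infty)$, the function $\phi$ is a nonnegative combination of functions $\phi_\tau$ and the constant $1=\lim_{\tau\to\infty}\phi_\tau$. This contradicts (2). □

For a signed measure $\mu$, write $\|\mu\|_\Phi=\sup_\tau|\int\phi_\tau\,d\mu|$. We identify a vector $z$ with the measure $\sum_{j\ge1}w_jz_j\delta_{\lambda_j}$. Then $\|z\|_\Phi\le\|z\|_1$, and $Y_0\ge\|Y-y\|_\Phi$ suffices for (P2).

## 4 Online Algorithm Design

We first maintain balanced signs on a changing set of models. These signs round one binary digit of the input. A further step then reduces the reserve when throughputs are equal.

We will cut bands into equal half-open intervals. When the band $\{0\}$ is cut, its first piece keeps the point and the other pieces are empty.

### 4.1 Lazy Signing

Suppose that all throughputs lie in $(1/2,1]$. Fix $\gamma\in(0,1/4]$ and $N\ge108/\gamma$, and set

$$N_\ell=N(1+\gamma)^\ell,\qquad P_\ell=\lfloor\gamma N_\ell/108\rfloor .$$

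Models are assigned to the leaves of a complete binary tree whose depth $D$ satisfies $N_D>J$. A leaf may hold any number of models. An initially empty *active set* changes by *updates*, each inserting or deleting one model. Let $\mathcal A_v$ be the set of active models below node $v$.

Each active model has a base sign $\xi_j$, and each node has a flip set $F_v\subseteq\mathcal A_v$. The sign $\chi^v_j$ is $\xi_j$, reversed once for each node $u$ in the subtree of $v$ (including $v$) with $j\in F_u$. The *imbalance* of $v$ is

$$\beta_v=\sum_{j\in\mathcal A_v}w_j\chi_j^v.$$

The output $\chi$ is the sign vector at the root, extended by zero to inactive models.

**Algorithm 1. Lazy Signing — LS** (one update, of model $j$)

1. On insertion, draw a fresh uniform sign $\xi_j$. On deletion, remove $j$ from all flip sets.
2. Increment the counter of each node containing $j$. Such a node, at depth $\ell$, is *due* if its counter is a multiple of $P_\ell$.
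3. If some node is due, refresh the deepest one and all its ancestors, from the bottom up.
4. To *refresh* $v$ at depth $\ell$, first empty $F_v$, and let $z_v$ be the resulting imbalance.
   - If $|\mathcal A_v|<N_\ell$, stop. The refresh is *light*.
   - Otherwise it is *heavy*. Add models whose current sign is that of $z_v$ to $F_v$, in uniformly random order, until $|\beta_v|\le1$.

Initialization counts as a light refresh of every node.

### 4.2 Bitwise Rounding

Let $H=\lceil\log_2n\rceil$ and $\gamma=1/(H+4)$. In the *band tree*, the nodes at depth $H$ are the bands in increasing order, padded with empty nodes. Deeper nodes arise by repeated bisection. For large absolute constants $C_0,C_1$, define

$$N(\alpha)=C_0\gamma^{-6}\alpha^{-2},\qquad\Theta(\alpha)=C_1\gamma^{-7}\alpha^{-3},\qquad\alpha_i=\frac{\epsilon}{16i^2}.$$

Class $c\ge0$ consists of the models with $w_j\in(2^{-c-1},2^{-c}]$. All variables named $U$ below are independent, uniform on $[0,1)$, and drawn once.

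**Algorithm 2. Bitwise Rounding — BR** (one slot)

1. With $q_0=\lceil\log_2J\rceil$, set $y_j^{q_0}=2^{-q_0}\lfloor2^{q_0}y_j+U_j\rfloor$.
2. For $i=q_0,\dots,1$:
   - Call $j$ active if $y^i_j$ is an odd multiple of $2^{-i}$.
   - Split the change of $y^i$ since the previous slot into monotone single-coordinate steps of size $2^{-i}$. Each step is one update.
   - Process the updates of class $c$ with its own copy of LS for level $i$. This copy uses the band tree, throughputs $2^cw_j$, and $N=N(\alpha_i)$. Call its output $\chi^{i,c}$.
   - Set $y^{i-1}=y^i+2^{-i}\sum_c\chi^{i,c}$.
3. Output $Y_j=y^0_j$ for $j\ge1$ and $Y_0=\lceil\Theta^*+V+U_0\rceil$, where

$$\Theta^*=1+2\sum_{i\geq1}2^{-i}\Theta(\alpha_i),\qquad V=\sum_{i,c}2^{-i-c}\big(2^c\|\chi^{i,c}\|_\Phi-\Theta(\alpha_i)\big)^+ .$$

### 4.3 Phase Rounding for a Small Reserve

Now let all $w_j=1$. Fix an integer $h\ge2$ and $\epsilon\in(0,1/4]$. Take a power of two $Q=2^q$ of order $\epsilon^{-2}\log^7(2n)$ and an integer $m$ of order $\epsilon^{-4}\log(2n)$, both with sufficiently large constants.

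Cut each band into $m$ *cells*. With $B=\lceil(nm)^{1/h}\rceil$, pad the ordered list of cells to length $B^h$. For $0\le\ell<h$, a *level-$\ell$ block* is an aligned run of $B^{h-\ell}$ cells. The blocks form a $B$-ary tree, and each contains an interval of model indices.

We associate random offsets $g_0,\dots,g_J$ with any vector $z$. Let $S_k=\sum_{j\le k}z_j$, and let $S(b)$ be the sum of $z$ over the models preceding block $b$. Draw, once and independently:

- a uniform point $X_\ell\in\mathbb R/2\mathbb Z$ for each $1\le\ell<h$;
- a variable $U_b$ and a uniform sign $\zeta_b$ for each non-root block.

Put $U_{\rm root}=0$. For a block $b$ with parent $b'$, define

$$u_b=\big(U_b-U_{b'}-S(b)+S(b')\big)\bmod1.$$

Consider the cut after model $k$, lying inside or on the boundary of a block $b$ of level $\ell\geq1$. Count the models of $b$ with noninteger $z_j$ on each side of the cut, and let $a$ be the smaller count. Set

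$$g_k^\ell=\operatorname{dist}\Big(X_\ell+\min\Big\{\frac a{hQ},\ (\zeta_bu_b-X_\ell)\bmod2\Big\},\ 2\mathbb Z\Big),\qquad g_k=\sum_{\ell=1}^{h-1}g_k^\ell .\tag{4}$$

At a block boundary $a=0$, so the choice of $b$ does not matter there. If $a\ge2hQ$, then $g_k^\ell=u_b$.

**Algorithm 3. Phase Rounding — PR** (one slot)

1. Apply BR with parameter $1$ to $Qy$, discard its reserve, and divide by $Q$. Call the result $y'$, and set $z=y'$.
2. For $i=q,\dots,1$ and each cell:
   - Call $j$ active if $z_j$ is an odd multiple of $2^{-i}$. Feed the changes of this set since the previous slot to a separate copy of LS on the cell's bisection tree, with $\gamma=1/4$ and $N=432$.
   - If the root imbalance is $\beta$, replace the first $|\beta|$ output signs equal to $\operatorname{sgn}\beta$ by zero. This does not alter the state of LS.
   - Add $2^{-i}$ times the resulting signs to $z$.
3. For the final $z$, put $Z_k=\lceil S_k+g_k+\epsilon\rceil$. Output $Y_j=Z_j-Z_{j-1}$ for $j\ge1$.
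4. With $\Delta=\|y-z\|_\Phi$, output $Y_0=Z_0+\lfloor\Delta/\epsilon+U_0\rfloor$.

## 5 Performance Analysis

### 5.1 The Basic Idea

A signing with $\alpha$ sign changes per update rounds one digit and multiplies movement by at most $1+2\alpha$. Its error at digit $i$ is scaled by $2^{-i}$, so we can afford a summable sequence $\alpha_i$. Errors inside a band cancel because $\phi_\tau$ is linear except at one point. These two facts remove the dependence on $J$.

For a small reserve, each level of blocks contributes an offset of mean $1/2$. The lower bound shows that a scheme that switches little must pay this half instance at every level.

### 5.2 Analysis of LS

**Lemma 2.** *Fix an update sequence.*

*(a) Every node $v$ at depth $\ell$ satisfies $|\beta_v|\le2N_\ell$ and $|F_v|\le5N_\ell$ after every update.*

*(b) Disjoint subtrees have independent states. Negating all base signs in a subtree negates its sign vectors and preserves its flip sets.*

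*(c) The expected amortized number of output sign changes among models that stay active is at most $C\gamma^{-3}N^{-1/2}$ per update.*

*Proof.* The times and types of all refreshes depend only on the update sequence, and the refresh rule treats both signs alike. This proves (b).

Since the latest refresh of $v$, fewer than $P_\ell$ updates have occurred below it, and no descendant has been refreshed. If that refresh was light, then $|\mathcal A_v|\le2N_\ell$. If it was heavy, then $|\beta_v|\le P_\ell$.

Each flip moves the imbalance by an amount in $(1,2]$. A heavy refresh therefore cannot skip $[-1,1]$, and it uses at most $|z_v|$ flips. Leaves are never heavy. At any other node, $z_v$ is the sum of the children's imbalances, so $|z_v|\le4N_{\ell+1}\le5N_\ell$. This proves (a).

*If the latest refresh of $v$ was light, all flip sets in its subtree are empty.* At that refresh, each child had fewer than $N_\ell$ active models. At the child's own latest refresh it therefore had fewer than $N_\ell+P_{\ell+1}\le N_{\ell+1}$. That refresh was also light, and the claim follows by induction.

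We next prove, by induction from the leaves, that after every update

$$\mathbb E|\beta_v|\le4\sqrt{N_\ell}.\tag{5}$$

If the latest refresh was light, $\beta_v$ is a weighted sum of at most $2N_\ell$ independent signs, and (5) follows.

Suppose it was heavy. Consider any heavy refresh of a node $u$ at depth $\ell'\ge\ell$. The induction hypothesis for the children of $u$ gives $\mathbb E|z_u|\le9\sqrt{N_{\ell'}}$. If $z_u\neq0$, the models with its sign carry at least half the active throughput, so there are at least $N_{\ell'}/4$ of them. Only the first $|z_u|$ in the random order can be flipped. Hence a fixed model enters $F_u$ with probability at most $36/\sqrt{N_{\ell'}}$. Since $1-(1+\gamma)^{-1/2}\ge\gamma/3$, summing along its path gives

$$\Pr(\chi^v_j\ne\xi_j)\le\frac{108}{\gamma\sqrt{N_\ell}}.$$

The current imbalance differs from its value at the refresh by at most $P_\ell$ signed terms. These come from a deterministic set of deleted and inserted models. Replacing each sign by its base sign gives

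$$\mathbb E|\beta_v|\le1+\sqrt{P_\ell}+2P_\ell\frac{108}{\gamma\sqrt{N_\ell}}\le4\sqrt{N_\ell},$$

which proves (5).

A refresh at depth $\ell$ changes only signs in the old or new flip set, at most $18\sqrt{N_\ell}$ in expectation. Including all ancestors raises this to at most $54\sqrt{N_\ell}/\gamma$. Nodes at depth $\ell$ are due at an amortized rate of at most $1/P_\ell\le216/(\gamma N_\ell)$. Summing the products over $\ell$ proves (c). □

We now decompose the output. Let $a_v$ be the smallest $\lambda_j$ below $v$, ignoring nodes that hold no model. Define

$$\nu_v=\sum_{j\in\mathcal A_v}w_j\chi_j^v\delta_{\lambda_j}-\beta_v\delta_{a_v},\qquad\mu_v=\nu_v-\sum_{u\text{ child of }v}\nu_u .$$

As measures,

$$\chi=\beta_{\rm root}\delta_{a_{\rm root}}+\sum_v\mu_v.\tag{6}$$

Each $\mu_v$ has mass zero and is supported on the latencies below $v$. Its total variation is at most $10N_\ell+5N_\ell+2N_\ell=17N_\ell$ at an internal node, and at most $2J\le2N_D$ at a leaf. At a fixed depth, these measures are independent and have symmetric laws.

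**Lemma 3.** *For $p\ge0$, let generation $p$ consist of $m2^p$ equal intervals in each band. In finitely many generations, let each interval $I$ carry a random signed measure $\mu_I$ of mass zero, with symmetric law and total variation at most $\Lambda(5/4)^p$. Suppose the measures are independent within each generation. Then $X=\|\sum_I\mu_I\|_\Phi$ satisfies*

$$\Pr\big(X>C\Lambda a/\sqrt m\big)\le ne^{-a^2}\qquad(a\ge1).$$

*In particular, $\mathbb EX\le C\Lambda\sqrt{\log(2n)/m}$.*

*Proof.* Put $m_p=m2^p$ and $\Lambda_p=\Lambda(5/4)^p$. Measures of mass zero on $\{0\}$ vanish. In the band $[2^k,2^{k+1})$, the generation-$p$ variables $2^{-k}\int\lambda\,d\mu_I$ are independent, centered, and bounded by $\Lambda_p/m_p$. Let $X_{p,k}$ be their largest absolute partial sum from left to right. Hoeffding's maximal inequality [15] gives

$$\Pr\big(X_{p,k}>b\Lambda_p/\sqrt{m_p}\big)\le2e^{-b^2/2}.$$

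Fix $\tau$. An interval to its left contributes $-\tau^{-1}\int\lambda\,d\mu_I$, and an interval to its right contributes zero. The interval containing $\tau$ contributes at most $\Lambda_p/m_p$ in absolute value. Since $\sum_{2^k\le\tau}2^k/\tau\le2$, generation $p$ has norm at most

$$2\max_kX_{p,k}+\Lambda_p/m_p.$$

Take $b=2a\sqrt{p+1}$ and a union bound over $p$ and $k$. The failure probability is at most $ne^{-a^2}$. The norms sum to at most $C\Lambda a/\sqrt m$ because $5/4<\sqrt2$. Integrating the tail bounds the mean. □

**Lemma 4.** *For $\alpha\in(0,1]$, LS on the band tree with $N=N(\alpha)$ makes at most $\alpha$ expected amortized sign changes per update. After every update, $\mathbb E(\|\chi\|_\Phi-\Theta(\alpha))^+\le\alpha$.*

*Proof.* The first claim is Lemma 2(c).

For $\ell\le H$ we have $N_\ell\le eN$. The nodes at one depth occupy disjoint ordered ranges, so the oscillations of $\phi_\tau$ over them sum to at most one. Each depth $\ell<H$ thus contributes at most $17eN$ to the norm of (6). The remaining depths satisfy Lemma 3 with $m=1$ and $\Lambda=17eN$. Therefore

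$$\|\chi\|_\Phi\le2N+17eNH+X,\qquad\mathbb E(X-C\Lambda a)^+\le C\Lambda ne^{-a^2}.$$

Some $a=O(1/(\gamma\alpha))$ makes the last expression at most $\alpha$. The total threshold is then $O(N/(\gamma\alpha))$, which is at most $\Theta(\alpha)$ for large $C_1$. □

### 5.3 Reserve and Stretch of BR

**Theorem 1.** *For arbitrary latencies and throughputs and any $\epsilon\in(0,1]$, BR is a rounding scheme with reserve $O(\epsilon^{-3}\log^7(2n))$ and stretch $1+\epsilon$. The same bound as for the reserve holds for $\mathbb E\|Y(t)-y(t)\|_\Phi$.*

*Proof.* When analyzing level $i$, condition on its entire input $y^i$, which is independent of that level's random choices.

*Marginals.* Step 1 is unbiased, and every later sign is uniform by Lemma 2(b). No step leaves $[\lfloor y_j\rfloor,\lceil y_j\rceil]$, and $y^0$ is integral. This proves (P1).

*Feasibility and reserve.* Step 1 has error at most $J2^{-q_0}\le1$. Hence

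$$\|Y-y\|_\Phi\le1+\sum_{i,c}2^{-i}\|\chi^{i,c}\|_\Phi\le\Theta^*+V\le Y_0,$$

which gives (P2). Lemma 4 gives $\mathbb EV\le1$. Since $\sum_i2^{-i}i^6$ converges,

$$\mathbb EY_0\le\Theta^*+2=O(\epsilon^{-3}\log^7(2n)).$$

*Switching.* For real $a,b$ we have $\mathbb E|\lfloor a+U\rfloor-\lfloor b+U\rfloor|=|a-b|$, and likewise for ceilings. Thus

$$\mathbb E\operatorname{Mov}(y^{q_0})=\operatorname{Mov}(y),\qquad \mathbb E\operatorname{Mov}(Y_0)=\mathbb E\operatorname{Mov}(V).$$

Level $i$ receives $2^i\operatorname{Mov}(y^i)$ updates. In each, the updated coordinate of $y^{i-1}$ moves by $0$ or $2^{1-i}$ with equal probability. Every other sign change moves a coordinate by $2^{1-i}$. Therefore

$$\mathbb E\operatorname{Mov}(y^{i-1})\le(1+2\alpha_i)\,\mathbb E\operatorname{Mov}(y^i).$$

An update at level $i$ affects one term of $V$. That term is nonnegative and has mean at most $2^{-i}\alpha_i$ both before and after the update. Hence

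$$\mathbb E\operatorname{Mov}(V)\le\sum_i2\alpha_i\,\mathbb E\operatorname{Mov}(y^i).$$

With $\alpha=\sum_i\alpha_i\le\epsilon/8$, the stretch is at most $e^{2\alpha}(1+2\alpha)\le e^{\epsilon/2}\le1+\epsilon$. □

### 5.4 Reserve and Stretch of PR

**Lemma 5.** *Let $z\geq0$ have coordinates in $Q^{-1}\mathbb Z$, with at most $F$ noninteger coordinates per cell. Step 3 of PR has the following properties.*

*(a) For all $k$, $Z_k\ge S_k+\epsilon$ and $\mathbb EZ_k=S_k+h/2+\epsilon$. Moreover, $Z_0$ does not depend on $z$.*

*(b) For $j\ge1$, $Y_j\in\{\lfloor z_j\rfloor,\lceil z_j\rceil\}$ and $\mathbb EY_j=z_j$.*

*(c) If two such vectors differ in one coordinate, their outputs differ in $O(B(F+h^2Q))$ coordinates.*

*Proof.* (a) The point $\zeta_bu_b$ is uniform on $\mathbb R/2\mathbb Z$ and independent of $X_\ell$. Their difference is therefore also independent of $X_\ell$, so $g_k^\ell$ is uniform on $[0,1]$. Along a chain of blocks the $u_b$ are independent, and hence so are the $g_k^\ell$.

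It follows that $g_k$ is nonnegative, has mean $(h-1)/2$, and is uniform modulo one. Taking the ceiling adds $1/2$ in expectation. At $k=0$, all counts $a$ in (4) vanish.

(b) If $z_j$ is an integer, then $g_j=g_{j-1}$ and $Y_j=z_j$. Otherwise $|g_j-g_{j-1}|\le(h-1)/(hQ)<1/Q$. The increment $z_j+g_j-g_{j-1}$ then lies between $\lfloor z_j\rfloor$ and $\lceil z_j\rceil$, and so does $Y_j$. The mean follows from (a).

(c) Let the vectors differ at $j$. Call a block *affected* if its parent contains $j$. There are $(h-1)B$ such blocks. Mark the following models:

- model $j$;
- the noninteger models in its bottom block;
- the first and last $2hQ+1$ noninteger models of each affected block, with respect to the first vector.

This marks $O(B(F+h^2Q))$ models. Unmarked integer coordinates keep their outputs.

Let $k$ be unmarked and noninteger, and let $b$ be the highest block that contains $k$ but not $j$. This block and its non-root ancestors are affected. For each of them, $a\ge2hQ$ at the cuts $k-1$ and $k$, in both vectors. At both cuts their terms in (4) are therefore the corresponding values $u$, whose sum is congruent to $U_b-S(b)$ modulo one.

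The terms from lower levels depend only on coordinates inside $b$, and so does $S_{k-1}-S(b)$. Thus both $(S_{k-1}+g_{k-1})\bmod1$ and $z_k+g_k-g_{k-1}$ are the same for the two vectors. These quantities determine $Y_k$. □

**Theorem 2.** *For equal throughputs, an integer $h\ge2$, and $\epsilon\in(0,1/4]$, PR is a rounding scheme with reserve $h/2+2\epsilon$ and stretch at most*

$$h^2n^{1/h}\big(\log(2n)/\epsilon\big)^C.$$

*Proof.* *Marginals.* Steps 1 and 2 are unbiased, because the zeroing rule commutes with negation. They stay on the grid $Q^{-1}\mathbb Z$ and inside $[\lfloor y_j\rfloor,\lceil y_j\rceil]$. Lemma 5(b) now gives (P1).

*Reserve.* In Step 2, Lemma 2(a) gives $|\beta|\le864$. In (6), combine the root term with the effect of zeroing. The result is a measure on the cell with mass zero and bounded total variation, and it is negated when the base signs are. Add it to $\mu_{\rm root}$. Lemma 3 then applies to each level with $\Lambda=O(1)$. Together with Theorem 1,

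$$\mathbb E\Delta\le\frac{C\log^7(2n)}Q+C\sqrt{\frac{\log(2n)}m}\le\epsilon^2.$$

By Lemma 5(a), $\mathbb EY_0\le h/2+2\epsilon$.

*Feasibility.* Fix $\tau$, and put $\varphi_0=1$, $\varphi_j=\phi_\tau(\lambda_j)$ and $\varphi_{J+1}=0$. Summation by parts gives

$$Z_0+\sum_{j\ge1}(Y_j-z_j)\varphi_j=\sum_{k=0}^J(Z_k-S_k)(\varphi_k-\varphi_{k+1})\ge\epsilon.$$

Replacing $z$ by $y$ loses at most $\Delta$. The additional reserve $R=\lfloor\Delta/\epsilon+U_0\rfloor$ satisfies $R\ge\epsilon R\ge\Delta-\epsilon$. Hence (2) holds.

*Switching.* Since $y'$ lies on the grid, Theorem 1 gives $\mathbb E\operatorname{Ham}(y')\le2Q\operatorname{Mov}(y)$. At each level of Step 2, a changed input coordinate causes at most one update. An update causes $O(1)$ expected amortized sign changes and $O(1)$ changes to the zeroed set. Each level thus multiplies the expected value of $\operatorname{Ham}$ by at most a constant, and

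$$\mathbb E\operatorname{Ham}(z)\le Q^C\operatorname{Mov}(y).$$

A coordinate of $z(t)$ is noninteger only if its sign was zeroed at some level in that slot. There are at most $864q$ such coordinates per cell. Pass from $z(t-1)$ to $z(t)$ one coordinate at a time, and apply Lemma 5(c) with $F=1728q$. This gives

$$\operatorname{Ham}(Y_1,\dots,Y_J)\le Ch^2BQ\operatorname{Ham}(z).$$

Any sequence $v$ that stays coordinatewise within one of $y$ satisfies $\operatorname{Mov}(v)\le\operatorname{Mov}(y)+2\operatorname{Ham}(v)$. This applies to $z$ and to $(Y_1,\dots,Y_J)$. Finally, $Z_0$ is constant in time, so

$$\mathbb E\operatorname{Mov}(Y_0)=\epsilon^{-1}\mathbb E\operatorname{Mov}(\Delta)\le\epsilon^{-1}\big(\operatorname{Mov}(y)+\mathbb E\operatorname{Mov}(z)\big).$$

Substituting $B\le2(nm)^{1/h}$ and the values of $Q$ and $m$ completes the proof. □

### 5.5 A Lower Bound for Every Latency Profile

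**Theorem 3.** *Let throughputs be equal, let $h\ge2$ be an integer, and let $\eta\in(0,1/2]$. Every rounding scheme with reserve $r\le(h+1)/2-\eta$ has stretch*

$$\rho\ge n^{1/h}(\eta/h)^C.$$

*Proof.* *Separated models.* Put

$$\kappa=1+\lceil\log_2(1+4/\eta)\rceil,\qquad M=\lceil(8(h+1)/\eta)^2\rceil,\qquad B_0=\Big(\frac{n-1}{\kappa M}\Big)^{1/h}.$$

If $B_0<M$, then $n^{1/h}\le(h/\eta)^C$, and $\rho\ge1$ suffices. Otherwise let $B\in[B_0/2,B_0]$ be a multiple of $M$.

Taking one model from every $\kappa$-th positive band yields at least $MB^h$ models whose values $\lambda_j$ grow by factors of at least $1+4/\eta$. Keep exactly $MB^h$ of them and renumber them consecutively. All other models receive input zero, and hence output zero. Define

$$G_k(t)=Y_0(t)+\sum_{1\le j\le k}\big(Y_j(t)-y_j(t)\big).$$

Apply (2) with $\tau=(1+4/\eta)\lambda_k$. Here $\phi_\tau$ vanishes on the later models, $\sum_{j\le k}\lambda_j/\tau\le\eta/4$, and $|Y_j-y_j|\le1$. Together with (P1) and (P3), this gives

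$$G_k(t)\ge-\eta/4,\qquad\mathbb EG_k(t)\le r.\tag{7}$$

*The input.* For $0\le\ell\le h$, an *$\ell$-segment* is an aligned run of $B^\ell$ models, and an *$\ell$-window* is an aligned run of $MB^\ell$ models. The $(-1)$-windows are single models. Since $M$ divides $B$, each $(\ell-1)$-window lies inside an $\ell$-segment.

There are $T=B^h$ slots, divided into *$\ell$-epochs* of length $B^{h-\ell}$. In the first slot of every $\ell$-epoch, redraw the first coordinate of every $\ell$-segment independently and uniformly from $[0,1)$. Nothing else changes. Each level makes $MT$ draws, so $\operatorname{Mov}(y)\le(h+1)MT$. From now on, expectations include this random input.

For $\ell\ge1$, there are $BT$ pairs consisting of an $\ell$-epoch and an $(\ell-1)$-window. Call a pair *dirty* if some $Y_j$ in the window changes in a slot of the epoch. By (P4), the expected fraction of dirty pairs is at most $\rho(h+1)M/B$. For $\ell=0$, declare no pair dirty.

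*One level costs half an instance.* Choose a slot $t$ and a model $k$ independently and uniformly. Let $\Gamma_\ell$ be the minimum of $G(t)$ on the $\ell$-window containing $k$. We claim that

$$\mathbb E(\Gamma_{\ell-1}-\Gamma_\ell)\ge\frac12-\frac2{\sqrt M}-\frac{\rho(h+1)M^2}B\qquad(0\le\ell\le h).\tag{8}$$

The $\ell$-window of $k$ consists of $M$ segments. In segment $b$, let $W_b$ be the $(\ell-1)$-window at the same relative position as that of $k$. Put $m_b=\min_{k'\in W_b}G_{k'}(t)$. Given this family, the window of $k$ is uniform among its members. The left side of (8) is therefore at least

$$\mathbb E\Big[\frac1M\sum_bm_b-\min_bm_b\Big].\tag{9}$$

Fix $t$ and the family. Let $t_0$ be the first slot of the current $\ell$-epoch, and let $a_b$ be the first index of $W_b$. Define

$$\theta_b=\Big(-\sum_{j\le a_b}y_j(t)+\min_{k'\in W_b}\sum_{a_b<j\le k'}\big(Y_j(t_0-1)-y_j(t)\big)\Big)\bmod1.$$

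The first coordinates of the $M$ segments were last drawn at or after $t_0$. They are independent of $Y(t_0-1)$ and of the other coordinates of $y(t)$, and none of them occurs in the inner sum. Modulo one, $\theta_b$ is minus the sum of the first $b$ of them, plus a term that does not involve them. Hence $\theta_1,\dots,\theta_M$ are independent and uniform.

If no $W_b$ is dirty in this epoch, then $m_b\equiv\theta_b\pmod1$ for all $b$. The bracket in (9) is then at least

$$\psi=\inf_{c\in[0,1)}\frac1M\sum_b\big((\theta_b-c)\bmod1\big)=\frac1M\sum_b\theta_b+\inf_{c\in[0,1)}\big(\widehat F(c)-c\big),$$

where $\widehat F(c)$ is the fraction of the $\theta_b$ below $c$. The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that

$$\Pr\Big(\sup_c|\widehat F(c)-c|>x\Big)\le2e^{-2Mx^2}.$$

Thus $\mathbb E\psi\ge1/2-2/\sqrt M$.

Averaged over $t$ and $k$, some $W_b$ is dirty with probability at most $\rho(h+1)M^2/B$. The bracket in (9) is always nonnegative, and $\psi\le1$. This proves (8).

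*Summation.* Since $\Gamma_{-1}=G_k(t)$, inequalities (7) and (8) give

$$r+\frac\eta4\ge\mathbb E(\Gamma_{-1}-\Gamma_h)\ge\frac{h+1}2-\frac\eta4-\frac{\rho(h+1)^2M^2}B.$$

Hence $\rho\ge\eta B/(2(h+1)^2M^2)\ge n^{1/h}(\eta/h)^C$. □

The proof uses (P2) only for the workload $(A_j,L_j)=(y_j(t),d_j)$. The bound therefore also applies to schemes that see the workload and need to preserve only that one.

### 5.6 The Overall Trade-Off

**Theorem 4.** *Let throughputs be equal, and let the latencies occupy $n$ bands.*

*(a) For every fixed $r>1$ with $2r\notin\mathbb Z$, there are constants $c_r,C_r>0$ such that*

$$c_r\,n^{1/\lfloor2r\rfloor}\le\rho^*(r)\le C_r\,n^{1/\lfloor2r\rfloor}\log^C(2n).$$

*(b) For every fixed $\rho>1$ and large $n$, the reserve needed for stretch $\rho$ is $\Omega(\log n/\log\log n)$ and $O(\log^7n)$.*

*Proof.* For (a), take $h=\lfloor2r\rfloor$. Apply Theorem 2 with $\epsilon=(r-h/2)/2$ and Theorem 3 with $\eta=(h+1)/2-r$.

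The upper bound in (b) is Theorem 1. For the lower bound, apply Theorem 3 with $h=\max\{2,\lceil2r\rceil\}$ and $\eta=1/2$. It gives $\log n\le h(\log\rho+C\log(2h))$. □

## 6 Implications for Inference Serving

*Effect on EdgeAdaptor.* The fractional algorithm of [1] does not use earlier rounded decisions, so its output is an oblivious input for our schemes. After rounding, the requests it kept at the edge can be relocated with no additional outsourcing. The expected operational cost equals its fractional value plus the cost of the reserve.

The number of launches, including the initial reserve, is

$$\tfrac12\big(\operatorname{Mov}(Y)+\|Y(T)\|_1+Y_0(0)\big).$$

Its expectation is at most $\rho$ times the fractional number of launches, plus $r$. With unequal launch prices, the resulting cost bound loses the ratio of the largest price to the smallest. Relocation may lower accuracy, and we give no bound on that loss.

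*Effect of the Latency Range.* If latencies are whole milliseconds below one second, then $n\le11$. Theorem 1 then gives stretch $1+\epsilon$ with reserve $O(\epsilon^{-3})$ for any number of models. Our constants are large, and we make no empirical claim.

*Average Latency Versus Hard Deadlines.* Suppose instead that application $i$ may use model $j$ only if $d_j\le L_i$. Theorems 1–4 then hold with $n$ equal to the number of distinct latencies, after three changes to the proofs.

1. By Hall's condition, Lemma 1 holds with $\phi_\tau(\lambda)=\mathbf 1[\lambda\le\tau]$ for $\tau\ge0$.
2. Each distinct latency becomes a one-point band, so all measures in Lemma 3 vanish.
3. In Theorem 3, choose models with distinct latencies and take $\tau=\lambda_k$, which gives $G_k\ge0$.

The remaining arguments use only that $\phi_\tau$ is nonnegative and nonincreasing with $\phi_\tau(0)=1$. Table 1 compares the two requirements.

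TABLE 1. Equal Throughputs and Latencies $d_j=d_1+j-1$

| | Average latency | Hard deadlines |
|---|---|---|
| $n$ | $\Theta(\log J)$ | $J$ |
| Optimal stretch, fixed $1<r<3/2$ | $(\log J)^{1/2+o(1)}$ | $J^{1/2+o(1)}$ |
| Optimal stretch, fixed $3/2<r<2$ | $(\log J)^{1/3+o(1)}$ | $J^{1/3+o(1)}$ |
| Reserve for fixed stretch $\rho>1$ | $(\log\log J)^{\Theta(1)}$ | $(\log J)^{\Theta(1)}$ |

## 7 Conclusion

We studied the reserve that unbiased online rounding needs in order to respect average latency constraints. A reserve polylogarithmic in the number of latency scales makes the increase in switching arbitrarily small, for any throughputs and any number of models. For equal throughputs, we determined the optimal exponent at every fixed reserve above one that is not a multiple of one half. The exponents at those breakpoints, the small-reserve trade-off for unequal throughputs, and the exact reserve needed for constant stretch remain open.
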